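# Road clearance and distribution of relief goods under many deadlines: an approximation scheme for planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

After a disaster, blocked roads must be cleared in an order that lets limited supplies reach the demand locations in time. Briskorn, Kimms and Olschok introduced a basic model for this task and showed that even its feasibility version is strongly NP-complete. This paper gives a deterministic approximation scheme for their problem on planar networks, and more generally on networks of bounded genus or bounded treewidth. The numbers of supply nodes, demand nodes and deadlines are unrestricted. For every fixed ε > 0 and every feasible instance, the algorithm clears at most 1+ε times the optimal number of road segments and exceeds no deadline by more than a factor of 1+ε. If the quantities are integers and the total demand is polynomially bounded, it runs in polynomial time and serves all demands in full. For arbitrary rational quantities it serves a fraction 1/(1+η) of every demand, in time polynomial in the input length and 1/η. As a special case we obtain a polynomial-time approximation scheme for planar generalized point-to-point connection with polynomially bounded charges.

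**Keywords** Disaster road clearance · Network design · Deadlines · Planar graphs · Approximation scheme

## 1 Introduction

Relief goods can only be delivered along roads that have been cleared, and which roads are worth clearing depends on where the goods are and when they are needed. Briskorn et al. (2020) capture this interdependence in the Basic Simultaneous Road Clearance and Distribution Problem (BSRCDP). One road segment is cleared per period. At all times, each connected part of the cleared network must hold enough supply for the demand that has become due in it.

Their branch and bound algorithm solves most test instances with 16 nodes and few with 25 nodes. They also report that stopping at the first feasible solution does not give a dependable heuristic. This leaves open whether plans of guaranteed quality can be computed for large networks in polynomial time.

Since feasibility is NP-complete, some tolerance is unavoidable. We show that on planar networks an arbitrarily small tolerance is enough. If a feasible plan exists, we find one that keeps all deadlines when the crew works 1+ε times as fast, and whose total work is within a factor of 1+ε of the optimum. Polynomially bounded integer demands are served in full. General quantities are served up to an inverse polynomial fraction of each demand.

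Two obstacles have to be overcome.

- **Quantities.** A dynamic program must remember how much is shipped through each point on the boundary of a subproblem. Boundaries of logarithmic size therefore lead to quasi-polynomial time. We prove that a few additional edges reduce the boundaries of any solution to constant size, with all subproblems taken from a polynomial family that does not depend on the solution.
- **Deadlines.** Even after rounding, logarithmically many deadlines remain. They cannot be treated separately, since an edge cleared for one of them also serves the later ones. We pass responsibility from one partial plan to the next region by region, at different times, so that only a constant number of rounded deadlines is considered at once.

The paper is organized as follows. Section 2 reviews related work. The problem and the main theorem are stated in Sect. 3. Section 4 develops the decomposition, and Sect. 5 the algorithm. Extensions follow in Sect. 6 and a conclusion in Sect. 7.

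## 2 Literature overview

Combined restoration and distribution problems have mostly been approached by integer programming and heuristics, see Nurre et al. (2012) and the overview in Briskorn et al. (2020). Averbakh and Pereira (2015) study network construction from a depot with due dates. Kalinowski et al. (2015) give approximation guarantees for a cumulative flow objective with unit capacities. We know of no earlier polynomial-time approximation scheme (PTAS) for BSRCDP.

With one deadline, BSRCDP becomes generalized point-to-point connection (GP2P): given integer node charges, find a cheapest edge set in which every component has nonnegative charge. Hajiaghayi et al. (2016) obtain a logarithmic ratio, and ratio 2 if the charges sum to zero. Nutov and Vaknin (2025) obtain ratio 2+ε in time that is fixed-parameter in the number of demand nodes. Zhao and Xiao (2026) obtain ratio 8+ε in polynomial time. These results hold in all graphs, and we know of no better polynomial-time ratio for planar graphs, even with polynomially bounded charges.

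The planar schemes for Steiner tree (Borradaile et al. 2009) and Steiner forest (Bateni et al. 2011) first compute a light subgraph containing a near-optimal solution. They then apply the contraction technique of Klein (2008). The first step relies on knowing which nodes must be connected, whereas in BSRCDP the supply nodes to be used are unknown.

Cohen-Addad et al. (2023) avoid this step by embedding minor-free graphs into graphs of polylogarithmic treewidth with expected distortion 1+ε. Le (2026) lowers the treewidth to O(log n/ε) for planar graphs, with k-MST among the target problems. We claim no priority for k-MST, which is a special case of GP2P. For BSRCDP, the direct dynamic program on such a host graph runs into both obstacles above and is only quasi-polynomial.

Two earlier ideas have shaped our proof. Buying parts of a cut line, so that a solution crosses the rest of it only a few times, comes from the Euclidean schemes of Mitchell (1999) and Arora (1998). Cutting the time axis into geometric windows is used by Sitters (2021) for latency problems. There the loss at a restart can be averaged over the clients. With strict deadlines it must be small at every point in time, which is the purpose of our staggered handover.

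## 3 Problem description and results

### 3.1 Problem definition

We use the reduced formulation of Briskorn et al. (2020). A connected graph $G=(V,E)$ with $n\ge2$ vertices is given. Every edge takes one period to clear, and longer roads are represented by paths. Vertex $v$ has a rational supply $s(v)\ge 0$ and a list of positive rational demands with positive integer deadlines. Let $d_t(v)$ be the total demand of $v$ due by period $t$. For a function $f$ on $V$ we write $f(C)=\sum_{v\in C}f(v)$.

An edge set $F$ *covers* a function $b$ if $b(C)\ge0$ for every component $C$ of $(V,F)$. Adding edges preserves this property.

For a sequence of distinct edges, let $F_t$ consist of its first $t$ edges, or of all of them if there are fewer. The sequence is *feasible* if $F_t$ covers $s-d_t$ for every $t$. The deliveries can then be read off as described by Briskorn et al. (2020, Sect. 3.2.2). OPT denotes the minimum length of a feasible sequence.

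We call a sequence *$(\varepsilon,\eta)$-feasible* if
$$F_{\lfloor(1+\varepsilon)t\rfloor}\ \text{ covers }\ (1+\eta)s-d_t\qquad\text{for every } t. \tag{1}$$
Such a sequence allows a fraction $1/(1+\eta)$ of each demand with deadline $t$ to be delivered by period $(1+\varepsilon)t$ from the actual supplies.

### 3.2 Main result

**Theorem 1** *Fix $\varepsilon\in(0,1]$ and an integer $g\ge0$. There is a deterministic algorithm that takes a rational $\eta\in(0,1]$ and an instance of BSRCDP whose graph has Euler genus at most $g$ or treewidth at most $g$. It runs in time polynomial in the input length and $1/\eta$. It either reports correctly that the instance is infeasible or returns an $(\varepsilon,\eta)$-feasible sequence. If the instance is feasible, the sequence has length at most $(1+\varepsilon)\mathrm{OPT}$.*

Planar graphs are those of Euler genus 0.

**Corollary 1** *If supplies and demands are integers and the total demand is $D\ge1$, Theorem 1 holds with $\eta=0$ and a running time polynomial in the input length and $D$.*

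*Proof* Run the algorithm with $\eta=1/D$. If $s(C)\le d_t(C)-1$, then $\eta s(C)<1$ and thus $(1+\eta)s(C)<d_t(C)$. Hence (1) implies the same condition with $\eta=0$. □

### 3.3 Complexity results

Briskorn et al. (2020, Sect. 3.3) observe that the unit-weight Steiner tree problem is the special case with one supply node, unit demands and one deadline. In this case $\eta$ has no effect, because every demand node must be connected to the supply node anyway. The Steiner problem is NP-hard on planar graphs (Garey and Johnson 1977) and APX-hard on general graphs (Bern and Plassmann 1989). So, unless P = NP, Theorem 1 cannot hold with $\varepsilon=0$, with a running time polynomial in $1/\varepsilon$, or for all graphs.

## 4 Decomposition of the road network

### 4.1 Rows and separating paths

Fix a breadth-first search tree of $G$, and let $h(v)$ be the distance of $v$ from its root. A *root path* is a path of this tree that ends at the root. A *vertical path* is a subpath of a root path. Put $p=2g+3$.

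We use the following known fact. A tree decomposition of $G$ in which every bag is contained in the union of $p$ root paths can be computed in polynomial time.

- For treewidth at most $g$, this follows from Bodlaender (1996) by taking one root path per bag vertex.
- For Euler genus at most $g$, it follows from an embedding (Mohar 1999) and the tree–cotree construction, see Eppstein (2000) and Dujmović et al. (2017, proof of Theorem 12). The latter proof is phrased for a breadth-first search tree of a triangulation. Its verification of the decomposition uses only that the tree is spanning, so we may triangulate after fixing our tree.

The elements of $\mathcal A=V\cup E$ are called *atoms*. A vertex atom contains its vertex, and an edge atom contains its two ends. The *row* of an atom is the largest value of $h$ on its vertices. Thus $v$ is contained only in atoms of rows $h(v)$ and $h(v)+1$.

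**Lemma 1** *One can compute a tree $\mathcal T$ whose leaves are the atoms and whose inner nodes have degree three, together with a set $\Pi(x)$ of at most $p$ root paths for every edge $x$ of $\mathcal T$, such that every vertex contained in atoms on both sides of $x$ lies on a path of $\Pi(x)$.*

*Proof* Attach each atom as a leaf to a node of the tree decomposition whose bag contains its vertices, and give the leaf the same bag. Split nodes of degree above three into copies. Repeatedly delete leaves that are not atoms, and suppress nodes of degree two. A vertex contained in atoms on both sides of an edge belongs to the bags at both ends of that edge. □

For an interval $I=[y^-,y^+]$ of rows, let $\Pi(x,I)$ be the set of edges on paths of $\Pi(x)$ whose row is in $I$. It has at most $p|I|$ edges. The vertices $v$ on paths of $\Pi(x)$ with $y^--1\le h(v)\le y^+$ lie in at most $p$ components of $(V,\Pi(x,I))$.

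A *basic set* consists either of all atoms on one side of an edge of $\mathcal T$, or of all atoms up to some row. There are polynomially many basic sets.

### 4.2 Hierarchies with small boundaries

Let $X\subseteq E$. The edges of $X$ and their end vertices are the *marked* atoms. For $R\subseteq\mathcal A$, the *boundary* $\partial_XR$ is the set of vertices contained both in a marked atom of $R$ and in a marked atom outside $R$. It can only grow when $X$ grows. If $R$ is a Boolean combination of $R_1,\dots,R_r$, then any two atoms separated by $R$ are separated by some $R_i$, so
$$\partial_XR\subseteq\partial_XR_1\cup\dots\cup\partial_XR_r. \tag{2}$$

A *hierarchy* is a rooted binary tree in which every node carries a set $R\subseteq\mathcal A$ and an edge set $P(R)\subseteq E$, called its *fence*. We refer to nodes by their sets. The root carries $\mathcal A$ and the empty fence. The two children of an inner node partition its set, possibly with one part empty. Every leaf has at most one atom. The *cost* of the hierarchy is
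$$\sum_{R\ne\text{root}}|P(R)\setminus P(\text{parent of }R)|.$$
In particular, the union of all fences has at most this many edges.

**Theorem 2** *For every $X\subseteq E$ and every integer $K\ge p$ there is a hierarchy of cost at most $75p|X|/K$ in which every node $R$ satisfies the following, with absolute implied constants.*

1. *$R$ is a Boolean combination of $O(1)$ basic sets.*
2. *$P(R)$ is a union of $O(p)$ vertical paths.*
3. *$\partial_XR$ meets $O(K)$ components of $(V,P(R))$.*

We need some preparation. For a subtree $\Sigma$ of $\mathcal T$, let $\mu(\Sigma,y)$ be the number of marked atoms of row $y$ in $\Sigma$. The row is *light* in $\Sigma$ if $\mu(\Sigma,y)\le2K$, and *heavy* otherwise.

A node $c$ of $\Sigma$ is *central* for a heavy row $y$ if every component of $\Sigma-c$ has at most $\mu(\Sigma,y)-K$ marked atoms of that row. A weighted centroid is central, so central nodes exist. Since $K\ge2$, a central node is never an atom.

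**Lemma 2** *Suppose all rows of an interval $I$ are heavy in $\Sigma$. Then $I$ can be split into consecutive intervals $I_1,\dots,I_q$, with last rows $\ell_1<\dots<\ell_q$, such that the following holds.*

*(a) For every $i$, some node $c_i$ is central for all rows of $I_i$.*

*(b) For every $i<q$, there are an edge $x_i$ of $\Sigma$ at $c_i$ and a row $y_i\in I_i$ such that the two components $\Sigma_i',\Sigma_i''$ of $\Sigma-x_i$ satisfy*
$$\mu(\Sigma'_i,\ell_i+1)<K,\qquad \mu(\Sigma''_i,y_i)<K.$$

*Proof* Suppose $c$ is central for a row $y$ and $c'$ is not. Then some component of $\Sigma-c'$ misses fewer than $K$ of the marked atoms of row $y$ in $\Sigma$. This component contains $c$, since otherwise it would lie within a component of $\Sigma-c$.

Choose $I_1,I_2,\dots$ in turn, each as long as possible subject to having a common central node. Let $c_q$ be any common central node of $I_q$. For $i<q$, take a node $c$ that is central for row $\ell_i+1$, and let $c_i$ be a common central node of $I_i$ closest to $c$.

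By the maximality of $I_i$, the node $c_i$ is not central for row $\ell_i+1$. Let $x_i=c_ic'$ be the first edge on the path from $c_i$ to $c$. Let $\Sigma_i'$ be the side containing $c_i$ and $\Sigma_i''$ the side containing $c'$. The first paragraph gives $\mu(\Sigma'_i,\ell_i+1)<K$.

Since $c'$ is closer to $c$ than $c_i$ is, it is not central for some $y_i\in I_i$. The node $c_i$ is central for $y_i$, and its component in $\Sigma-c'$ is $\Sigma_i'$. The first paragraph now gives $\mu(\Sigma''_i,y_i)<K$. □

*Proof of Theorem 2* A *rectangle* $\Sigma\times I$ is the set of atoms of the subtree $\Sigma$ whose row is in $I=[y^-,y^+]$. We call it *good* if

- at most two edges of $\mathcal T$ leave $\Sigma$,
- one of the rows $y^--1,\ y^-$ is light in $\Sigma$, and
- one of the rows $y^+,\ y^++1$ is light in $\Sigma$.

Its fence is the union of the sets $\Pi(x,I)$ over the edges $x$ leaving $\Sigma$.

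A good rectangle clearly has properties 1 and 2. For property 3, let $v$ lie in a marked atom inside the rectangle and in a marked atom outside it. If the second atom is not in $\Sigma$, then $v$ is on a path of $\Pi(x)$ for a leaving edge $x$, and $y^--1\le h(v)\le y^+$. Such vertices lie in at most $2p$ components of the fence. Otherwise both atoms are in $\Sigma$, and their rows are $y^--1,y^-$ or $y^+,y^++1$. One row of each pair is light, so there are at most $8K$ such vertices.

The root $\mathcal A$ is a good rectangle with empty fence, since the rows before the first and after the last are empty. We split every good rectangle $R=\Sigma\times I$ with at least two atoms as follows.

*Case 1: $I$ is a single light row.* Root $\mathcal T$ in the middle of an edge and split $R$ recursively along this binary tree. Give all descendants of $R$ the empty fence. Each of them is the intersection of $R$ with a basic set and has at most $4K$ boundary vertices. No cost arises.

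*Case 2: $|I|\ge2$ and some row of $I$ is light.* Split $I$ between that row and an adjacent row of $I$. Both resulting rectangles are good, and their fences are contained in $P(R)$. No cost arises.

*Case 3: all rows of $I$ are heavy.* Apply Lemma 2. Put $Z_0=\emptyset$, $Z_q=R$, and
$$Z_i=(\Sigma'_i\times[y^-,\ell_i])\ \cup\ (\Sigma''_i\times[y^-,y_i])\qquad(0<i<q).$$
Since $y_i\in I_i$, these sets increase with $i$. The slice $S_i=Z_i\setminus Z_{i-1}$ uses only rows of $I_{i-1}\cup I_i$, where $I_0=\emptyset$. For $i\ge1$ we give $Z_i$ the children $Z_{i-1}$ and $S_i$. We set $P(Z_0)=\emptyset$ and
$$P(Z_i)=P(R)\cup\Pi(x_i,I_i)\qquad(0<i<q).$$

Properties 1 and 2 hold for $Z_i$. For property 3, consider $v\in\partial_XZ_i\setminus\partial_XR$ with $0<i<q$. It lies in a marked atom of $Z_i$ and in one of $R\setminus Z_i$, so $y_i\le h(v)\le\ell_i$. If the two atoms are on different sides of $x_i$, then $v$ lies in one of at most $p$ components of $(V,\Pi(x_i,I_i))$. If they are on the same side, then $v$ lies in a marked atom of row $\ell_i+1$ in $\Sigma_i'$ or of row $y_i$ in $\Sigma_i''$. There are fewer than $4K$ such vertices.

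It remains to split $S_i$. Take the smallest subtree of $\mathcal T$ that contains $c_i$, the node $c_{i-1}$ if $i>1$, and the outer ends of the edges leaving $\Sigma$. It has at most four leaves. Hence it has at most two branch nodes, and these lie in $\Sigma$. Let $N_i$ consist of these branch nodes, $c_i$, and $c_{i-1}$ if $i>1$. Then $N_i$ contains no atom and is incident to at most 12 edges of $\mathcal T$.

At most two edges leave any component $\Gamma$ of $\Sigma-N_i$, because three would force a further branch node inside $\Gamma$. Moreover, $\Gamma$ lies on one side of each of $x_{i-1}$ and $x_i$, as far as these edges are defined. So the atoms of $S_i$ in $\Gamma$ form a rectangle. Each end of its row interval is inherited either from $R$ or from one of the cuts in Lemma 2(b). A light row stays light in a smaller subtree, and therefore this rectangle is good.

Thus $S_i$ is a disjoint union of at most 12 good rectangles. We split them off one at a time. The fence of $S_i$, and of every intermediate union, is the union of the fences of its rectangles. Properties 1–3 follow from those of the rectangles and (2).

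In Case 3, cost arises only at the nodes $Z_i$ and $S_i$. The parts of their fences that belong to edges leaving $\Sigma$ are contained in $P(R)$ and hence in the fence of their parent. The cost is therefore at most
$$\sum_{i=1}^q\bigl(p|I_i|+12p(|I_{i-1}|+|I_i|)\bigr)\le25p|I|. \tag{3}$$

We continue with the new rectangles. The process ends, because Case 2 shortens $I$ and Case 3 shrinks $\Sigma$.

To bound the total cost, give a rectangle the potential
$$\Phi(\Sigma\times I)=\sum_{y\in I}\max\{0,\mu(\Sigma,y)-K\}.$$
The root has potential at most $3|X|$, and Case 2 preserves the total potential.

In Case 3, consider a row $y\in I_i$ with $\mu=\mu(\Sigma,y)>2K$. Its atoms go to rectangles of $S_i$ or $S_{i+1}$, whose subtrees all avoid $c_i$. Each such rectangle thus receives at most $\mu-K$ of the marked atoms. If at most one rectangle receives more than $K$, the row now contributes at most $\mu-2K$. If two or more do, $K$ is subtracted at least twice, and the same bound holds.

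So Case 3 lowers the total potential by at least $K|I|$. By (3), the total cost is at most $25p\cdot3|X|/K$. □

### 4.3 Handover times

The next lemma assigns handover times to the atoms. At each such time, only a small share of the edges cleared so far is handed over.

**Lemma 3** *Let $m$ be a positive multiple of 4, let $\Theta$ be a set of $m$ distinct integer powers of two, and let $F_u\subseteq E$ with $|F_u|\le u$ be given for each $u\in\Theta$. In any hierarchy one can select fewer than $m/4$ nodes and find a map $\tau:\mathcal A\to\Theta$ such that*

*(a) every set $\tau^{-1}(u)$ is a Boolean combination of the selected sets, and*

*(b) $|\{e\in F_u:\tau(e)=u\}|\le16u/m$ for every $u\in\Theta$.*

*Proof* Let $w_u(a)=1/u$ if $a\in F_u$, and $w_u(a)=0$ for all other atoms. Put $w=\sum_uw_u$. Every atom has weight at most 2, and the total weight is at most $m$.

While the unassigned atoms weigh more than 4, select a lowest node whose unassigned atoms weigh more than 4, and make these atoms a new part. The node is not a leaf, and each of its children contributes at most 4. So the part weighs at most 8. Fewer than $m/4$ nodes are selected. The remaining atoms form a last part, of weight at most 4.

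Now give the parts distinct values in $\Theta$, one after another. At least $m/2$ values are always unused. Hence for the current part $Q$ some unused $u$ satisfies $w_u(Q)\le16/m$. Set $\tau=u$ on $Q$. □

## 5 Approximation scheme

### 5.1 Basic idea

The planning horizon is divided into epochs, and the plan is assembled from stages. Each stage is active during at most two consecutive epochs. It takes over the atoms from its predecessor in the first and passes them to its successor in the second.

A stage does not know which edges its predecessors have cleared, so it pays again for those it needs. If all atoms were passed on at once, this could double the work counted at that moment. Lemma 3 keeps the repeated work small at all times. Each stage is computed by dynamic programming over the regions of Theorem 2.

### 5.2 General structure

We first test whether the empty sequence is feasible. If it is not, we try $k=1,\dots,|E|$ as a guess for OPT and replace all deadlines above $k$ by $k$. For $k=\mathrm{OPT}$ an optimal sequence remains feasible. From now on $d_t$ refers to these modified deadlines.

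Put
$$m=4\lceil10/\varepsilon\rceil,\qquad K=75\,p\,m\,4^m .$$
Let $J\ge1$ be the least integer with $2^{Jm-1}\ge k$. The *levels* are the integers $\lfloor2^i(1+r/m)\rfloor$ with $0\le i<Jm$ and $0\le r<m$. They are smaller than $2^{m+1}k$. For an integer $1\le t\le k$, the least level $t^+\ge t$ satisfies $t^+\le(1+1/m)t$.

For $j=1,\dots,J$, *epoch* $j$ consists of the levels in $[2^{(j-1)m},2^{jm})$. It has at most $m^2$ levels, among them $m$ powers of two. Epochs $0$ and $J+1$ are empty. For $j=1,\dots,J+1$, the *window* $W_j$ of *stage* $j$ is the union of epochs $j-1$ and $j$.

Let $\lambda$ be a sufficiently large absolute constant times $mK$. A *record* of stage $j$ consists of a union $P$ of at most $\lambda$ vertical paths and, for every $t\in W_j$,

- a set $U_t\subseteq V$, formed by the vertex atoms of a Boolean combination of at most $\lambda$ basic sets,
- a function $f_t:V\to\mathbb Q$ with at most $\lambda$ nonzero values, and
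- an integer $z_t\in[0,2t]$.

Informally, if $P$ is available and $z_t$ further edges are cleared, then the vertices of $U_t$ can satisfy their own demand and export $f_t$. Negative values are imports.

We write $f\equiv f'\pmod P$ if $f(C)=f'(C)$ for every component $C$ of $(V,P)$. This relation persists when $P$ grows. Given a function $b_t$ for every level, a record is *derivable* if it can be obtained by the following rules. The conditions apply to all $t\in W_j$, and $P$ is arbitrary in the first two rules.

**(V)** For some vertex $v$, we have $U_t\subseteq\{v\}$ and $z_t=0$. The function $f_t$ vanishes outside $U_t$, and $f_t(v)\le b_t(v)$ if $v\in U_t$.

**(E)** For some edge $vv'$, we have $U_t=\emptyset$, and $z_t\in\{0,1\}$ is nondecreasing in $t$. The function $f_t$ vanishes outside $\{v,v'\}$ and satisfies $f_t(v)+f_t(v')=0$. If $z_t=0$, then $f_t=0$.

**(M)** There are derivable records $(P',U',f',z')$ and $(P'',U'',f'',z'')$ of the same stage such that $U_t$ is the disjoint union of $U_t'$ and $U_t''$, and
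$$f_t\equiv f'_t+f''_t\pmod{P\cup P'\cup P''},\qquad z_t=z'_t+z''_t+|(P'\cup P'')\setminus P|.$$

A *certificate* for $(b_t)$ consists of one derivable record $(P^j,U^j,f^j,z^j)$ per stage such that, for every $j\le J$ and every level $t$ of epoch $j$,
$$V\text{ is the disjoint union of }U^j_t\text{ and }U^{j+1}_t, \tag{4}$$
$$f^j_t+f^{j+1}_t\equiv0\pmod{P^j\cup P^{j+1}}, \tag{5}$$
$$\sum_{i\le j+1}\bigl(|P^i|+z^i_t\bigr)\le(1+38/m)\,t. \tag{6}$$
For levels after $W_i$, the number $z^i_t$ keeps its last value.

**Lemma 4** *A certificate for $(b_t)$ yields nested edge sets $H_t$, one per level, such that $H_t$ covers $b_t$ and $|H_t|\le(1+38/m)t$.*

*Proof* We claim that every derivable record has nested edge sets $Y_t$ with $|Y_t|\le z_t$ and
$$b_t(C\cap U_t)\ge f_t(C)\quad\text{for every component } C\text{ of }(V,Y_t\cup P). \tag{7}$$
For (V), take $Y_t=\emptyset$. For (E), take $Y_t=\{vv'\}$ if $z_t=1$ and $Y_t=\emptyset$ otherwise. For (M), take
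$$Y_t=Y'_t\cup Y''_t\cup\bigl((P'\cup P'')\setminus P\bigr).$$
A component of $(V,Y_t\cup P)$ is a union of components for each of the edge sets $Y'_t\cup P'$, $Y''_t\cup P''$ and $P\cup P'\cup P''$. Adding the inequalities (7) of the two given records and using the congruence proves the claim.

For $t$ in epoch $j$, put $H_t=\bigcup_{i\le j+1}(P^i\cup Y^i_t)$, where $Y^i_t$ keeps its last value after $W_i$. These sets are nested, and (6) bounds their size. By (4), (7) and (5), every component $C$ of $(V,H_t)$ has $b_t(C)\ge f^j_t(C)+f^{j+1}_t(C)=0$. □

### 5.3 Existence of a certificate

**Lemma 5** *If the instance with the modified deadlines is feasible, there is a certificate for $b_t=s-d_t$.*

*Proof* Let $F_t$ be the prefixes of a feasible sequence.

*Hierarchies and handover.* For $j=1,\dots,J+1$, apply Theorem 2 to $X=F_{2^{jm}}$. The resulting hierarchy $\mathcal H_j$ has cost at most
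$$\gamma_j=2^{(j-2)m}/m .$$
For $j\le J$, apply Lemma 3 to $\mathcal H_j$ and the powers of two in epoch $j$. Let $\tau_j$ be the resulting map and $B_j$ the union of the fences of the selected nodes. Then $|B_j|\le\gamma_j$. Put $\tau_0=1$, $\tau_{J+1}=\infty$ and $B_0=B_{J+1}=\emptyset$.

At level $t\in W_j$, stage $j$ is responsible for the atoms
$$A^j_t=\{a:\tau_{j-1}(a)\le t<\tau_j(a)\}.$$
For $t$ in epoch $j$, the sets $A^j_t=\{a:\tau_j(a)>t\}$ and $A^{j+1}_t$ are complementary. Both are Boolean combinations of the sets selected in $\mathcal H_j$. Since $F_t\subseteq F_{2^{jm}}$, Theorem 2 and (2) show that their boundary with respect to $F_t$ meets $O(mK)$ components of $(V,B_j)$. Put $P^j=B_{j-1}\cup B_j$.

*Shipments.* For each level $t$, choose $\beta_t\le b_t$ with sum zero on every component of $(V,F_t)$. This is possible because $F_t$ covers $b_t$. Choose a flow on $F_t$ with net outflow $\beta_t(v)$ at every vertex $v$.

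Associate with every atom a function on $V$. The function of a vertex $v$ has value $\beta_t(v)$ at $v$. The function of an edge carrying $\xi$ from $v$ to $v'$ has value $-\xi$ at $v$ and $\xi$ at $v'$. All other values are zero. Let $\varphi_t[R]$ be the sum of these functions over $R\subseteq\mathcal A$.

We have $\varphi_t[\mathcal A]=0$, and atoms that are not marked by $F_t$ contribute nothing. Hence $\varphi_t[R]$ vanishes outside $\partial_{F_t}R$.

*Records.* For a node $R$ of $\mathcal H_j$ and $t\in W_j$, put
$$P=P(R)\cup P^j,\qquad U_t=V\cap R\cap A^j_t .$$
If $R$ is a leaf, let $f_t=\varphi_t[R\cap A^j_t]$. Otherwise obtain $f_t$ from this function by moving its sum on each component of $(V,P)$ to one vertex of that component. In both cases
$$f_t\equiv\varphi_t[R\cap A^j_t]\pmod P. \tag{8}$$
By (2), the boundary $\partial_{F_t}(R\cap A^j_t)$ meets $O(mK)$ components of $(V,P)$. So $f_t$ has $O(mK)$ nonzero values. Moreover, $U_t$ is described by $O(m)$ basic sets, and $P$ is a union of $O(mp)$ vertical paths. These bounds determine the constant in $\lambda$.

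If a leaf consists of an edge $e$, we say that stage $j$ *buys* $e$ at the first level $t\in W_j$ with $e\in F_t\cap A^j_t$, provided there is one. We set $z_t=1$ from that level on. All other values $z_t$ at leaves are zero. At inner nodes, $z_t$ is defined by the formula in (M).

The leaves satisfy (V) or (E). The inner nodes satisfy (M), by (8) and the additivity of $\varphi_t$. The records at the roots have the edge sets $P^j$. They satisfy (4) and (5) because $A^j_t$ and $A^{j+1}_t$ are complementary. It remains to prove (6), which also gives $z_t\le2t$ at every node.

*Counting edges.* Let $t$ be in epoch $j$. Fences contribute at most $|P^i|+\gamma_i\le3\gamma_i$ to the term of stage $i$ in (6). In total they contribute at most
$$3\sum_{i\le j+1}\gamma_i\le\frac{6\cdot2^{(j-1)m}}m\le\frac{6t}m .$$

The rest of (6) counts purchases at levels up to $t$. Every edge bought by then is in $F_t$, so there are at most $t$ first purchases.

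Suppose stage $i+1$ buys an edge $e$ that an earlier stage has bought. The earlier purchase took place before $u=\tau_i(e)$. Hence $e\in F_u$, and the new purchase takes place exactly at level $u$. By Lemma 3(b), at most $16u/m$ purchases are repeated at each power of two $u$. Summing over $u\le t$ gives at most $32t/m$.

The left side of (6) is thus at most $t+6t/m+32t/m$. □

### 5.4 Rounding the quantities

Let
$$\Lambda=\{\,r\,\eta\,s(v)/n:\ v\in V,\ r\in\mathbb Z,\ |r|\le3n^2/\eta\,\}.$$
This set has $O(n^3/\eta)$ elements.

**Lemma 6** *If there is a certificate for $b_t=s-d_t$, then there is a certificate for $(1+\eta)s-d_t$ whose derivations use only functions with values in $\Lambda$.*

*Proof* Write the derivations as trees. We change only the functions $f_t$, separately for each level $t$. Let $t$ be in epoch $j$, so that only stages $j$ and $j+1$ are involved.

We view the conditions on these functions as flow conservation in an auxiliary network. It has

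- one node for each application of (V) or (E),
- one node for each application of (M) and each component in its congruence, and
- one node for each component in (5).

Every nonzero value $f_t(v)$ of a record becomes an arc with flow $f_t(v)$, which may be negative. The arc leads from the rule that creates the record to the rule or condition that uses it. Where there is a choice, we take the node of the component containing $v$. The congruences and the equation in (E) say precisely that flow is conserved at all nodes except those of (V).

Consider a connected component $\Delta$ of this network, ignoring directions. Let $V_\Delta$ be the set of vertices $v$ that have a (V)-node in $\Delta$ with $U_t=\{v\}$. By the disjointness in (M) and (4), no vertex has two such nodes. Their outflows sum to zero, and the outflow for $v$ is at most $b_t(v)$. Hence $s(V_\Delta)\ge d_t(V_\Delta)$.

If $s(V_\Delta)=0$, there is no demand in $V_\Delta$, and we set all flows in $\Delta$ to zero. Otherwise let $v^*\in V_\Delta$ have the largest supply $\sigma$, and put $\rho=\eta\sigma/n$. For the other vertices $v\in V_\Delta$, let $\beta(v)$ be $b_t(v)$ rounded down to a multiple of $\rho$. Put
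$$\beta(v^*)=-\sum_{v\in V_\Delta\setminus\{v^*\}}\beta(v)\ \le\ b_t(v^*)+n\rho\ =\ (1+\eta)s(v^*)-d_t(v^*).$$

Route the outflows $\beta$ along a spanning tree of $\Delta$, with flow zero on the other arcs. Every flow is a multiple of $\rho$. Its absolute value is at most
$$\sum_{v\in V_\Delta\setminus\{v^*\}}|\beta(v)|\le s(V_\Delta)+d_t(V_\Delta)+n\rho\le3n\sigma,$$
so it belongs to $\Lambda$. No zero value has become nonzero. Conservation still holds, and (V) holds for $(1+\eta)s-d_t$. □

### 5.5 Finding a certificate

*Proof of Theorem 1* For each $k$ we search for a certificate for $(1+\eta)s-d_t$ with values in $\Lambda$.

The numbers $\lambda$ and $|W_j|\le2m^2$ are bounded in terms of $\varepsilon$ and $g$. Hence the number of records with values in $\Lambda$ is polynomial in $n$ and $1/\eta$. For each stage we list these records and mark those satisfying (V) or (E). We then apply (M) until no new record is marked. With each marked record we store the sets $Y_t$ from the proof of Lemma 4.

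Conditions (4)–(6) for epoch $j$ depend only on the records of stages $j$ and $j+1$ and on the sum of $|P^i|$ and the last value of $z^i$ over all $i<j$. This sum is a polynomially bounded integer. Form a layered graph whose nodes in layer $j$ are pairs of a marked record of stage $j$ and a value of this sum. Join nodes in consecutive layers if the sum is updated correctly and (4)–(6) hold. Certificates correspond to paths through all layers that start with sum zero. So we find a certificate in polynomial time if one exists.

If the instance is feasible, Lemmas 5 and 6 show that the search succeeds for $k=\mathrm{OPT}$. If it succeeds for no $k$, we therefore report infeasibility.

Otherwise take the least successful $k$ and the sets $H_t$ from Lemma 4. Return the edges of $H_{k^+}$, ordered by the level at which they first appear. For $t\le k$, the set $H_{t^+}$ is a prefix of this sequence. Since $m\ge40$ and $m\ge40/\varepsilon$,
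$$|H_{t^+}|\le(1+38/m)(1+1/m)\,t\le(1+40/m)\,t\le(1+\varepsilon)t .$$
This prefix covers $(1+\eta)s-d_{t^+}$, and $d_{t^+}$ includes all demand originally due by $t$. For $t>k$, the whole sequence is cleared by period $\lfloor(1+\varepsilon)t\rfloor$, and $d_{k^+}$ includes all demand. This proves (1) for the original deadlines. The length is at most $(1+\varepsilon)k$, and $k\le\mathrm{OPT}$ for a feasible instance. □

## 6 Extensions

### 6.1 One deadline and arbitrary edge costs

**Corollary 2** *GP2P with nonnegative rational edge costs and polynomially bounded integer charges has a deterministic PTAS on graphs of bounded Euler genus, and in particular on planar graphs.*

*Proof* If the edges of cost zero cover the charges, we are done. Otherwise guess the largest edge cost $c^*>0$ in an optimal forest and delete all more expensive edges. Replace each edge of cost $c$ by a path of $\max\{1,\lceil cn/(\varepsilon c^*)\rceil\}$ edges whose inner vertices have charge zero. The genus does not increase.

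Count each new edge at cost $\varepsilon c^*/n$. No cost decreases, and the cost of the optimal forest grows by at most $\varepsilon c^*$. Apply Corollary 1 to every connected component, with a single deadline equal to its number of edges. Keep the original edges whose paths are cleared completely. They cover the charges and cost at most $(1+\varepsilon)^2$ times the optimum. □

### 6.2 Several goods and accessibility

The basic model has one type of goods and lets the crew reach any blocked road. Both assumptions can be dropped. With several goods, feasibility and (1) are required for each good. Given a set of crew bases, call a sequence *accessible* if every edge has an end that is a base or is connected to a base by earlier edges.

**Corollary 3** *Theorem 1 and Corollary 1 hold for any fixed number of goods. They also hold if both the feasible sequences and the returned sequence are required to be accessible.*

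*Proof* For several goods, a record holds one function $f_t$ per good. The hierarchies, handover times and purchases in Lemma 5 do not depend on the good. The shipments and Lemmas 4 and 6 are applied to each good separately.

For accessibility, add one more good. Each base supplies $n$ units of it. A vertex demands one unit from the first period in which its own supply of some original good falls short of its own due demand. In an accessible feasible sequence, such a vertex is not isolated in that period and is therefore connected to a base. So the sequence is feasible for the new good as well.

Conversely, take the sequence returned for the enlarged instance. For each prefix $F_i$, let $F_i'$ consist of its edges in components that contain a base. The sets $F_i'$ are nested, and growing outwards from the bases gives an accessible sequence that has each of them as a prefix. Also $|F_i'|\le i$. For $i=\lfloor(1+\varepsilon)t\rfloor$, a component of $(V,F_i)$ without a base has no demand for the new good due by $t$. All its vertices are thus self-sufficient at time $t$, and (1) is preserved. □

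## 7 Conclusion

On networks of bounded genus or bounded treewidth, BSRCDP can be solved in polynomial time up to a factor of 1+ε in the deadlines and in the total clearance work. This holds for any number of supply nodes and deadlines. Polynomially bounded integer demands are served in full, and arbitrary rational demands up to an inverse polynomial fraction. Theorem 2 and Lemma 3 do not refer to supplies, so they may be useful for other network construction problems with due dates.

The result is one of computational complexity. The degree of the polynomial is exponential in 1/ε, and the algorithm does not replace existing methods in practice. We leave open whether this dependence can be reduced, and whether binary-encoded demands can be served in full in polynomial time. Travel times of crews and vehicles remain outside the model.
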